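# Limits of Transform-Domain Regularization for Tensor Completion with Dynamic Graphs: Lower Bounds under Gaussian Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy completion of an $m\times n\times T$ tensor of tubal rank at most $r$ whose factors are Gaussian and smooth on a dynamic graph. We consider least squares with any penalty that is fixed before sampling and is a sum over transform-domain slices. This includes every weighted tensor nuclear norm, with or without a rank constraint. For a global minimizer, we bound the larger of its error and its overfitting from below by a spectral functional of the *time-averaged* graph kernel. For the Fourier transform, with one factor revealed, fixed noise and at most $\exp(rT)$ samples, the bound is sharp up to constants.

Suppose that $k\ge r$ equal communities are drawn afresh in each of $J\le m/k$ epochs. Every such estimator then needs order $rkJT$ samples to be accurate on both observed and unobserved entries, whereas a semidefinite program needs $rkT$ up to logarithms. For large $k$ and $J$ and under a size condition, the Laplacian-weighted estimator of Wang et al. does asymptotically no better than the zero tensor until order $rmT/\log(mnT)$ samples.

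## 1. Introduction

Tensor completion under the t-product is tractable because a transform along the time axis splits a tensor into separate matrices. The usual regularizers inherit this structure: they assign a cost to each transformed slice and add the costs.

Wang et al. (2023) brought dynamic graphs into this framework. They build a penalty from graph Laplacians aggregated over time windows and identify it with a weighted tensor nuclear norm. Their Theorem 3 states a per-entry error of order $\alpha^2rmT\log((m+n)T)/N$ from $N$ samples, where the graph enters only through a spikiness measure $\alpha$.

Suppose, however, that the graph at each time consists of $k$ communities on which the factors are constant. The factors then have only $2rkT$ parameters, however quickly the communities change. This raises three questions:

- Can a better analysis remove the dimension $m$ from the guarantee for that estimator?
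- Can other weights, another transform, or a nonconvex penalty reach $rkT$?
- Which property of a dynamic graph governs the performance of such methods?

We answer them for Gaussian factors, the Fourier t-product, and global minimizers. The contributions are as follows.

1. For every penalty that is fixed before sampling and separable over transformed slices, the error or the overfitting is at least a functional $F(\bar K)$ of the time-averaged kernel, up to a noise-dependent constant and a logarithm (Theorem 2). Neither convexity nor continuity is assumed.
2. With one factor revealed and $N\le\exp(rT)$, the rate $F(\bar K)$ is sharp for the Fourier transform. A time-domain penalty achieves the average of $F(K_t)$, which can be smaller by a factor of order $T$ (Theorem 3).
3. On sufficiently mixed community graphs, and under size conditions when the rank is capped, the estimator of Wang et al. needs order $rmT/\log(mnT)$ samples. This holds for the Frobenius error alone, even with oracle-chosen penalty levels (Theorem 4).
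4. On equal-size community graphs, a convex program needs only $rkT$ samples up to logarithms, with neither factor revealed (Theorem 1).

The lower bounds are the main results. The upper bounds use standard arguments and measure the available improvement. Sections 2 and 3 define the model, Section 4 gives the convex program, and Section 5 states the lower bounds. Section 6 works out an example and Section 7 concludes. All proofs are in the supplementary material at the end.

### 1.1. Relevant Literature

#### 1.1.1. Completion with Side Information

Gaussian factors with graph kernels appear in Zhou et al. (2012). Rao et al. (2015) connected Laplacian penalties with weighted nuclear norms, and Wang et al. (2023) extended that connection to tensors. Koltchinskii and Rangel (2013) proved minimax bounds for low-rank matrices that are smooth on one fixed graph. Recent guarantees with subspace information (Yang and Ma 2026, Li and Ng 2026) also concern static information. The lower bound of Cao et al. (2026) is for bounded tensors of low tubal rank, without a dynamic graph.

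#### 1.1.2. Lower Bounds for Families of Regularizers

Mu et al. (2014) and Oymak et al. (2015) showed that sums of norms can fail to exploit simultaneous structures. Kelner et al. (2021) treat all preconditioned Lasso programs, and Celentano and Montanari (2022) treat convex penalties under Gaussian designs.

The closest work is Zhang, Wainwright and Jordan (2017). They construct a sparse regression design on which coordinate-separable penalties have a bad *local* optimum. Their conclusion extends to global optima when the penalty is convex. Theorem 2 concerns *global* optima of arbitrary block-separable penalties under uniform sampling, with a different error criterion. Its starting point is familiar from optimal transport: the expectation of a separable function depends only on the marginals. Celentano (2019) used optimal transport to study symmetric convex penalties.

## 2. Notations and Preliminaries

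### 2.1. Notations

Calligraphic letters denote real tensors. The frontal slices of $\mathcal Z$ are $Z_t$, with $t$ taken modulo $T$. We identify $\mathbb R^{m\times n\times T}$ with $\mathbb R^D$, where $D=mnT$, and index entries by $e=(i,j,t)$. The Euclidean or Frobenius norm is $\|\cdot\|$. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$.

Functions of symmetric matrices, such as $\min(K,h)$, act on eigenvalues. The letters $c,C$ denote positive absolute constants.

### 2.2. Transforms and Blocks

A *block system of width $b$* is a family of orthogonal projectors $Q_\omega$ on $\mathbb R^T$, each of rank at most $b$, that sum to $I$. We write $\mathcal Z^\omega=\mathcal Z\times_3Q_\omega$ for the result of applying $Q_\omega$ to every tube.

A *transform* $M$ is either a real orthogonal matrix or a block-diagonal matrix of unitary discrete Fourier transforms (DFTs). The transformed slices are $\widehat Z_f=\sum_tM_{ft}Z_t$. A real transform gives a block system of width 1. A Fourier transform gives one of width 2, by grouping conjugate frequencies. "The DFT" means the full transform of length $T$.

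### 2.3. Problem Formulation

Let $K_t\in\mathbb R^{m\times m}$ and $K'_t\in\mathbb R^{n\times n}$ be known positive semidefinite kernels with unit diagonals. They describe the row and column graphs at time $t$. We assume

$$\|K'_t\|^2\le n^2/r\quad\text{for all }t, \tag{1}$$

so that each column kernel has effective rank at least $r$.

The $r$ columns of $W_t$ are $N(0,K_t)$ and the $r$ columns of $H_t$ are $N(0,K'_t)$, all independent. The target is their normalized t-product (Kilmer and Martin 2011):

$$\mathcal X=\frac{\mathcal W*\mathcal H^\top}{\sqrt{rT}},\qquad X_t=\frac1{\sqrt{rT}}\sum_uW_uH_{u-t}^\top. \tag{2}$$

Its tubal rank is at most $r$. The entries of each tube are uncorrelated and have variance one.

We observe $y=S\mathcal X+\sigma\xi$. Here $S\in\mathbb R^{N\times D}$ reads $N$ independent uniform entries $e_1,\dots,e_N$, the noise is $\xi\sim N(0,I_N)$, and $0<\sigma\le1$. The factors, $S$ and $\xi$ are independent. Put $p=N/D$ and $\ell(\mathcal Z)=\|y-S\mathcal Z\|^2/N$.

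For an estimator $\check{\mathcal X}$, define

$$R_{\rm all}=\frac{\mathbb E\|\check{\mathcal X}-\mathcal X\|^2}{D},\qquad R_{\rm obs}=\frac{\mathbb E\|S(\check{\mathcal X}-\mathcal X)\|^2}{N},\qquad R_{\rm over}=\sigma^2-\mathbb E\,\ell(\check{\mathcal X}).$$

These are the error on all entries, the error on the observed entries, and the overfitting. The zero estimator has $R_{\rm all}=1$. Expanding $\ell$ and applying Cauchy–Schwarz gives

$$R_{\rm over}\le2\sigma\sqrt{R_{\rm obs}}. \tag{3}$$

## 3. Dynamic Graphs and Separable Regularization

### 3.1. Dynamic Graph Kernels

For a row kernel $K$ with eigenvalues $\kappa_a$, define

$$F_N(K)=\sum_{a=1}^m\min\Big\{\frac{\kappa_a}{m},\frac{rT}{N}\Big\}.$$

Then $\min\{1,rT/N\}\le F_N(K)\le1$. Write $\bar K=T^{-1}\sum_tK_t$, and define $\bar K'$ in the same way.

The main example is the *community model*. At each time, both graphs are disjoint unions of $k$ equal cliques, where $k\ge\max\{2,r\}$. The kernel entry $K_t(i,i')$ is 1 if $i$ and $i'$ share a clique and 0 otherwise. The row Laplacian is $L_t=(m/k)I-K_t$, and $K'_t,L'_t$ are defined likewise. Condition (1) holds. The graph information is exact, since $L_tW_t=0$ and $L'_tH_t=0$.

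Define the *mixing dimension* $d$ by

$$\frac1d=\frac1{m^2}\sum_{i,i'}\Big(\bar K(i,i')-\frac1k\Big)^2,$$

and define $d'$ from $\bar K'$. Thus $1/d$ is the variance, over pairs of vertices, of the fraction of time that a pair spends together. A static graph has $d\asymp k$.

**Lemma 1.** *In the community model, $F_N(K_t)=\min\{1,rkT/N\}$ and $F_N(\bar K)\ge\frac14\min\{1,rdT/N\}$.*

### 3.2. Transform-Domain Regularization

**Definition 1.** A *separable estimator of width $b$* is a measurable selection

$$\check{\mathcal X}\in\arg\min_{\mathcal Z}\ \ell(\mathcal Z)+\Psi(\mathcal Z),\qquad\Psi(\mathcal Z)=\sum_\omega\Psi_\omega(\mathcal Z^\omega). \tag{4}$$

The block system has width $b$. Each $\Psi_\omega$ is a Borel function with values in $[0,\infty]$ and $\Psi_\omega(0)=0$. The blocks may depend on the kernels. The penalties may depend on the kernels, on $N,\sigma,r$, and measurably on $\mathcal H$, but not on $\mathcal W,S,\xi$.

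The weighted nuclear norm estimator of Wang et al. has the form (4), with

$$\Psi(\mathcal Z)=\sum_f\|A_f^{1/2}\widehat Z_fB_f^{1/2}\|_*\quad\text{if }\max_f\operatorname{rank}\widehat Z_f\le\rho, \tag{5}$$

and $\Psi=\infty$ otherwise. The weights are

$$A_f=\lambda_1I+\lambda_G\bar L_f,\qquad B_f=\lambda_1I+\lambda_G\bar L'_f,\qquad\lambda_1>0,\ \lambda_G\ge0.$$

In their paper, $\bar L_f$ and $\bar L'_f$ are averages over the window containing index $f$, with the window length absorbed into $\lambda_G$. We allow any fixed convex combinations of the $L_t$ and of the $L'_t$.

Wang et al. also express their graph term as a sum of time-domain distances. That identity holds when $M$ does not mix different windows. For the DFT it fails in general, because the Laplacian with index $f$ acts on *frequency* $f$. Formula (5) covers both choices of $M$.

## 4. A Time-Domain Convex Program

In the community model, let $U_t\in\{0,1\}^{m\times k}$ and $V_t\in\{0,1\}^{n\times k}$ be the membership matrices. For a $kT\times kT$ matrix $\Theta$ with $k\times k$ blocks $\Theta_{u,u'}$, set

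$$(\mathscr L\Theta)_t=\frac1{\sqrt{rT}}\sum_uU_u\Theta_{u,u-t}V_{u-t}^\top.$$

Let $\widetilde{\mathcal X}$ be the Euclidean projection of $p^{-1}S^\top y$ onto

$$\mathscr C=\{\mathscr L\Theta:\|\Theta\|_*\le2rkT\}. \tag{6}$$

Computing this projection is a semidefinite program. It combines the lifting used in blind deconvolution (Ahmed et al. 2014) with the linearized loss of Koltchinskii et al. (2011).

**Theorem 1.** *In the community model, if $N\ge k\log(2kT)$, then $\widetilde{\mathcal X}$ satisfies*

$$R_{\rm all}\le C\sqrt{\frac{rkT\log^3(2kT)}{N}}+3\exp(-rkT/7).$$

Sample splitting also controls $R_{\rm obs}$. Compute the estimate from each half of the data, and let $R$ be its error. At each entry, use the first half that did not observe that entry, or output zero if both did. An index sampled in one half is independent of the other half's estimate. Hence $R_{\rm obs}\le R+N/D$ and $R_{\rm all}\le2R+N/D$.

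## 5. Theoretical Analysis

### 5.1. Eliminating the Penalty

A separable penalty cannot detect how different blocks depend on one another. The next lemma uses this to remove the penalty from the analysis.

**Lemma 2.** *Let $\check{\mathcal X}$ be a separable estimator. Let $\mathcal Z$ be a random tensor, coupled arbitrarily with the data. If $(\mathcal H,\mathcal Z^\omega)$ and $(\mathcal H,\check{\mathcal X}^\omega)$ have the same law for each $\omega$, then $\mathbb E\ell(\check{\mathcal X})\le\mathbb E\ell(\mathcal Z)$.*

We will assemble $\mathcal Z$ from different runs of the estimator, one for each block. Each run has the correct distribution, but its target is tilted toward the noise in the actual data.

The room for tilting depends on the block covariances. Let $\Sigma_\omega$ be the covariance of $\mathcal X^\omega$ given $\mathcal H$, and put

$$\Sigma=\sum_\omega\Sigma_\omega,\qquad\Lambda_0=\min(\Sigma,1/p),\qquad F_0=\frac{\mathbb E\operatorname{tr}\Lambda_0}{D},\qquad F=F_{bN}(\bar K).$$

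Set $\gamma=\log(3/F)$. For the DFT blocks with $b=2$ and $N\le\exp(rT)$, set $\gamma=1$ instead.

**Lemma 3.** *We have $F/4\le F_0\le1$ and $D^{-1}\mathbb E\sum_e(\Lambda_0)_{ee}^2\le C\gamma F_0$.*

### 5.2. Main Theorem

**Theorem 2.** *In the model of Section 2.3, every separable estimator of width $b$ satisfies*

$$\max\{R_{\rm all},R_{\rm over}\}\ge c\sigma^2\,\frac{F_{bN}(\bar K)}{\gamma},\qquad R_{\rm all}+R_{\rm obs}\ge c\sigma^2\Big(\frac{F_{bN}(\bar K)}{\gamma}\Big)^2.$$

*In particular, in the community model, $R_{\rm all}+R_{\rm obs}\ge c\sigma^2$ whenever $N\le rdT/b$.*

The bound depends on the row graph only through $\bar K$, although the penalty may use every snapshot. The next theorem shows that this is the correct dependence.

**Theorem 3.** *In the same model, suppose that $\mathcal H$ is revealed and $N\le\exp(rT)$.*

*(i) Some estimator with a quadratic penalty that is separable for the DFT satisfies*

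$$\max\{R_{\rm all},R_{\rm obs},R_{\rm over}\}\le C\sigma^{-2}F_N(\bar K).$$

*(ii) The posterior mean satisfies the same bound with $F_N(\bar K)$ replaced by $T^{-1}\sum_tF_N(K_t)$.*

Since $F_{2N}\ge F_N/2$, under these assumptions and for fixed $\sigma$,

$$\inf_{\text{DFT-separable}}\max\{R_{\rm all},R_{\rm over}\}\asymp F_N(\bar K).$$

**Remark 1.** The posterior mean uses the time-domain penalty $\sum_t\operatorname{tr}(W_t^\top K_t^+W_t)$, with the columns of $W_t$ restricted to the range of $K_t$. The two rates in Theorem 3 are the two sides of Jensen's inequality for the concave functional $F_N$. They agree for static graphs. Section 6 gives a ratio of order $T$.

**Remark 2.** If the expected training loss is at least $\sigma^2$, Theorem 2 bounds $R_{\rm all}$ itself. In general, $R_{\rm over}$ cannot be deleted. For $\Psi=0$, one admissible minimizer is the posterior mean with each observed entry overwritten by the average of its observations. Overwriting adds at most $\sigma^2N/D$ to $R_{\rm all}$.

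### 5.3. The Laplacian-Weighted Estimator

For the weights in (5), we can bound $R_{\rm all}$ alone, and the threshold involves $m$ in place of $d$.

**Theorem 4.** *In the community model, fix a transform and the combinations $\bar L_f,\bar L'_f$. Assume one of the following:*

*(a) there is no rank cap;*

*(b) $\rho\ge r$, $\ \max_{\omega,t}Q_\omega(t,t)\le r/(48\log^2D)$, and $N\le rmT/(192\log D)$.*

*Then every global minimizer with penalty (5) satisfies*

$$R_{\rm all}\ge1-\frac2k-\sqrt{\frac{2k}{d}}-\sqrt{\frac{2k}{d'}}-11\Big(\frac{N}{rmT}\Big)^{1/3}-\frac1D.$$

*This remains true if $\lambda_1$, $\lambda_G$ and, in case (b), $\rho\ge r$ are chosen using the data and $\mathcal X$.*

For the DFT, the condition on $Q_\omega$ holds when $rT\ge96\log^2D$. For DFT windows of length $s$, it holds when $rs\ge96\log^2D$.

## 6. Example: Redrawn Communities

The synthetic experiments of Wang et al. redraw a community graph at regular intervals. We use a similar scheme. Divide time into $J$ equal epochs. In each epoch, draw the row and column partitions independently and uniformly among partitions into $k$ equal parts. Take $m=n\ge kJ$.

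Put $K_t^\circ=K_t-\mathbf 1\mathbf 1^\top/k$. Then $\|K_t^\circ\|^2\le m^2/k$. By symmetry,

$$\mathbb EK_t^\circ=\frac{m(1-1/k)}{m-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{m}\Big),\qquad\|\mathbb EK_t^\circ\|^2\le m.$$

Independence gives $\mathbb E[1/d]\le1/(kJ)+1/m\le2/(kJ)$. By Markov's inequality, $\min\{d,d'\}\ge kJ/20$ with probability at least $0.8$.

Fix such graphs and let $k,J\to\infty$. The theorems give the following comparison.

| Estimator | Sample size | Conclusion |
|---|---|---|
| Penalty (5), with the DFT, $\rho\ge r$ and $rT\ge96\log^2D$ | $N\le rmT/(192\log D)$ | $R_{\rm all}\ge1-o(1)$ |
| Any separable estimator of width $b$ | $N\le rkJT/(20b)$ | $R_{\rm all}+R_{\rm obs}\ge c\sigma^2$ |
| Program (6), with sample splitting | $rkT\log^3(2kT)\ll N\ll D$ | $R_{\rm all}+R_{\rm obs}\to0$ |

When $J=T$ and $\sigma$ is fixed, slice-by-slice regularization therefore costs a factor $T$ in sample size, up to logarithms. To match program (6), a separable penalty must have a block of order at least $T/\log^3(2kT)$ slices. For $N\ge rdT$, Lemma 1 also shows that the two rates in Theorem 3 differ by a factor of at least $T/80$.

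## 7. Conclusion

For Gaussian factors and the Fourier t-product, transform-domain penalties are limited by the time-averaged graph kernel, in the sense of Theorem 2. On well-mixed community graphs, and under the conditions of Theorem 4, the sample size $rmT$ cannot be improved for the estimator of Wang et al. beyond logarithms. A penalty that couples the slices reduces it to $rkT$, again up to logarithms.

The results do not cover local minimizers or sums of penalties in different transforms. They also do not cover targets generated by a windowed t-product. It remains open whether $R_{\rm all}$ alone obeys the first bound of Theorem 2 for every weighted tensor nuclear norm.

## Supplementary Material

We use two elementary inequalities. For $x\ge0$, $h>0$, and any centered Gaussian vector $g$,

$$\min\{x,h\}\ge x-\frac{x^2}{4h},\qquad\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2. \tag{7}$$

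We also use two results from Tropp (2015, Theorems 4.1.1 and 5.1.1).

- **Matrix Rademacher bound.** For fixed $q\times q$ matrices $E_j$ and independent signs $\epsilon_j$, we have $\mathbb E\|\sum_j\epsilon_jE_j\|_{\rm op}\le\sqrt{2v\log(2q)}$. Here $v$ is the larger of $\|\sum_jE_jE_j^\top\|_{\rm op}$ and $\|\sum_jE_j^\top E_j\|_{\rm op}$.
- **Matrix Chernoff bound.** Suppose that independent positive semidefinite $q\times q$ matrices have operator norms at most $h$, and that their sum has mean $rI$. Then the smallest eigenvalue of the sum is below $r/2$ with probability at most $q\exp(-r/(8h))$.

### S.1. Proofs of Lemmas 1 and 2

**Lemma 1.** The nonzero eigenvalues of $K_t/m$ are $k$ copies of $1/k$, which gives the first claim.

The matrix $(\bar K-\mathbf 1\mathbf 1^\top/k)/m$ is positive semidefinite and annihilates $\mathbf 1$. Its nonzero eigenvalues $x_a$ are therefore eigenvalues of $\bar K/m$. They satisfy $\sum_a x_a=1-1/k\ge1/2$ and $\sum_a x_a^2=1/d$. By (7), $\sum_a\min\{x_a,1/d\}\ge1/4$. Finally,

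$$\min\{x_a,rT/N\}\ge\min\{1,rdT/N\}\min\{x_a,1/d\}.\qquad\square$$

**Lemma 2.** Comparison with zero gives $\mathbb E\Psi(\check{\mathcal X})\le\mathbb E\ell(0)<\infty$. Equality of the block laws gives $\mathbb E\Psi(\mathcal Z)=\mathbb E\Psi(\check{\mathcal X})$. Take expectations in

$$\ell(\check{\mathcal X})+\Psi(\check{\mathcal X})\le\ell(\mathcal Z)+\Psi(\mathcal Z)$$

and cancel the penalties. $\square$

### S.2. Proof of Lemma 3

**The trace.** We have $F_0\le\mathbb E\operatorname{tr}\Sigma/D=1$.

For the lower bound, put $\eta=rT/(bN)$. Choose a symmetric contraction $B$ that commutes with $\bar K$ and satisfies $B\bar KB=\widetilde K:=\min(\bar K,m\eta)$. Then

$$\operatorname{tr}\widetilde K=mF,\qquad\|\widetilde K\|^2\le m^2\eta F.$$

Let $B$ act on the first mode of a tensor, and put $\widetilde\Sigma=B\Sigma B$ and $\widetilde K_u=BK_uB$. The eigenvalues of $\widetilde\Sigma$ are those of $\Sigma^{1/2}B^2\Sigma^{1/2}\preceq\Sigma$.

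Choose an orthonormal basis of $\mathbb R^T$ adapted to the blocks. For a basis vector $v$, set $G_u=\sum_tv(t)H_{u-t}$. By (2), the covariance of $B\sum_tv(t)X_t$ given $\mathcal H$ is

$$C_v=\frac1{rT}\sum_u\widetilde K_u\otimes G_uG_u^\top.$$

The covariance of a column of $G_u$ is a convex combination of the $K'_t$. It has trace $n$ and, by (1), squared Frobenius norm at most $n^2/r$. Hence $\mathbb E\operatorname{tr}C_v=mnF$, and $\mathbb E\operatorname{tr}\widetilde\Sigma=DF$.

By Cauchy–Schwarz and (7), each diagonal entry of $G_u^\top G_{u'}$ has second moment at most $3n^2$. Each off-diagonal entry is an inner product of independent columns, so its second moment is at most $n^2/r$. Thus $\mathbb E\|G_u^\top G_{u'}\|^2\le4rn^2$. Since $\operatorname{tr}(\widetilde K_u\widetilde K_{u'})\ge0$,

$$\mathbb E\|C_v\|^2\le\frac{4rn^2}{r^2T^2}\sum_{u,u'}\operatorname{tr}(\widetilde K_u\widetilde K_{u'})=\frac{4n^2}{r}\|\widetilde K\|^2\le\frac{4m^2n^2\eta F}{r}.$$

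The $C_v$ are the diagonal submatrices of $\widetilde\Sigma$. If $v,v'$ belong to different blocks, the $(v,v')$ submatrix vanishes. Otherwise, positive semidefiniteness bounds its squared norm by $\|C_v\|\|C_{v'}\|$. Therefore

$$\mathbb E\|\widetilde\Sigma\|^2\le b\sum_v\mathbb E\|C_v\|^2\le4DF/p.$$

Applying (7) to $x/2$ gives $\min\{x,1/p\}\ge x/2-px^2/16$. Consequently,

$$DF_0\ge\mathbb E\operatorname{tr}\min(\widetilde\Sigma,1/p)\ge DF/2-DF/4=DF/4.$$

**The diagonal.** For $e=(i,j,t)$, we have $0\le(\Lambda_0)_{ee}\le\beta_e:=\Sigma_{ee}$, where

$$\beta_e=\frac1{rT}\sum_{\omega,u}\Big\|\sum_{t'}Q_\omega(t,t')H_{u-t'}(j,:)\Big\|^2.$$

This is a nonnegative Gaussian quadratic form with mean $\sum_\omega Q_\omega(t,t)=1$. It is therefore a convex combination of $\chi^2_1$ variables.

For the DFT, the $Q_\omega$ are symmetric circulants. In that case $\beta_e=\|\mathcal H_{j::}\|^2/(rT)$, which has law $\chi^2_{rT}/(rT)$.

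Thus $\mathbb E\exp(g\beta_e/4)\le2^{g/2}$, with $g=1$ in general by Jensen's inequality, and with $g=rT$ for the DFT. Since $x^2\le C\exp(x/8)$, for every $h\ge0$,

$$\mathbb E[\beta_e^2\mathbf 1_{\beta_e>h}]\le C\,2^{g/2}\exp(-gh/8). \tag{8}$$

Splitting according to whether $\beta_e>h$ gives

$$D^{-1}\mathbb E\sum_e(\Lambda_0)_{ee}^2\le hF_0+C\,2^{g/2}\exp(-gh/8).$$

In general, take $g=1$ and $h=8\log(1/F_0)$, and use $F_0\ge F/4$. For the DFT with $N\le\exp(rT)$, take $g=rT$ and $h=16$, and use $F_0\ge\exp(-rT)/8$. $\square$

### S.3. Proof of Theorem 2

Let $C_1$ be the constant in Lemma 3. Set

$$\tau=\frac{\sigma^2}{64},\qquad\varepsilon=\frac{\tau}{1+C_1\gamma},\qquad\Lambda=\varepsilon\Lambda_0,\qquad\delta=\varepsilon F_0.$$

Then $\delta\ge c\sigma^2F/\gamma$. We show that $R_{\rm all}\le\delta/16$ implies $R_{\rm over}\ge\delta$. This proves the first bound. The second follows from (3), and the community statement follows from Lemma 1.

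**Step 1: a Gaussian vector correlated with the noise.** Let $G=S\Lambda S^\top$. Then $\mathbb E\operatorname{tr}G=N\delta$. Separating equal and distinct sample indices gives

$$\mathbb E\operatorname{tr}G^2\le p\,\mathbb E\sum_e\Lambda_{ee}^2+p^2\,\mathbb E\operatorname{tr}\Lambda^2\le\varepsilon(C_1\gamma+1)N\delta=\tau N\delta. \tag{9}$$

Here we used Lemma 3 and $\|\Lambda\|_{\rm op}\le\varepsilon/p$.

The matrix $U=(G+\tau I)^{-1/2}S\Lambda^{1/2}$ is a contraction. With an independent $\zeta'\sim N(0,I_D)$, define

$$\zeta=U^\top\xi+(I-U^\top U)^{1/2}\zeta'.$$

Write $\mathcal X=\Phi\theta$, where $\theta$ is the standard Gaussian vector generating $\mathcal W$ and the matrix $\Phi$ depends on $\mathcal H$. Given $(\mathcal H,\theta,S)$, the vector $\zeta$ is standard Gaussian. It is therefore *independent* of $(\mathcal H,\theta,S)$. Gaussian conditioning gives

$$\mathbb E[\xi\mid\mathcal H,\theta,S,\zeta]=U\zeta. \tag{10}$$

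**Step 2: one auxiliary run per block.** Let $\Phi_\omega=\sum_as_au_av_a^\top$ be a compact singular value decomposition of the map $\theta\mapsto\mathcal X^\omega$. The corresponding block of $\Lambda$ is $\Lambda_\omega=\sum_a\lambda_au_au_a^\top$, where $\lambda_a=\varepsilon\min\{s_a^2,1/p\}\le s_a^2$. Hence $\Gamma_\omega=\Phi_\omega^+\Lambda_\omega^{1/2}$ is a contraction. Define

$$\theta^\omega=(I-\Gamma_\omega\Gamma_\omega^\top)^{1/2}\theta+\Gamma_\omega\zeta.$$

Given $\mathcal H$, each $\theta^\omega$ is standard Gaussian. Moreover,

$$\Phi_\omega\theta^\omega=\mathcal X^\omega-\mathcal V^\omega+\Lambda_\omega^{1/2}\zeta,\qquad\mathcal V^\omega=\sum_a\Big(s_a-\sqrt{s_a^2-\lambda_a}\Big)\langle v_a,\theta\rangle u_a.$$

Since $s-\sqrt{s^2-\lambda}\le\sqrt\lambda$, the sum $\mathcal V=\sum_\omega\mathcal V^\omega$ satisfies $\mathbb E\|\mathcal V\|^2\le D\delta$.

For each $\omega$, run the estimator on the target $\Phi\theta^\omega$, with the same $\mathcal H$ and with fresh sample positions and noise. Let $\mathcal Z^\omega$ be block $\omega$ of its output. Then $\mathcal Z=\sum_\omega\mathcal Z^\omega$ satisfies the hypothesis of Lemma 2.

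The error $\mathcal E^\omega=\mathcal Z^\omega-\Phi_\omega\theta^\omega$ has the law of $\check{\mathcal X}^\omega-\mathcal X^\omega$. The blocks are orthogonal, so with $\mathcal E=\sum_\omega\mathcal E^\omega$,

$$\mathcal Z-\mathcal X=-\mathcal V+\Lambda^{1/2}\zeta+\mathcal E,\qquad\mathbb E\|\mathcal E\|^2=DR_{\rm all}\le D\delta/16.$$

**Step 3: the loss of $\mathcal Z$.** By Step 1, both $\mathcal Z-\mathcal X$ and $\mathcal E$ are independent of $S$. Also, $\mathcal V$ and $\zeta$ are independent and centered given $\mathcal H$. Hence

$$\frac{\mathbb E\|S(\mathcal Z-\mathcal X)\|^2}{N}=\frac{\mathbb E\|\mathcal Z-\mathcal X\|^2}{D}\le\big(\sqrt2+\tfrac14\big)^2\delta\le3\delta. \tag{11}$$

In the cross term, (10) lets us replace $\xi$ by $U\zeta$, because the fresh data are independent of everything else. The contribution of $\mathcal V$ has mean zero. Thus

$$\mathbb E\langle\xi,S(\mathcal Z-\mathcal X)\rangle=\mathbb E\operatorname{tr}\big[G(G+\tau I)^{-1/2}\big]+\mathbb E\langle U\zeta,S\mathcal E\rangle.$$

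By convexity, $(x+\tau)^{-1/2}\ge\tau^{-1/2}(1-x/(2\tau))$. Together with (9), this bounds the first term below by $N\delta/(2\sqrt\tau)$.

For the second term, $\mathbb E\|U\zeta\|^2\le\mathbb E\operatorname{tr}G/\tau=N\delta/\tau$ and $\mathbb E\|S\mathcal E\|^2\le N\delta/16$. Its absolute value is therefore at most $N\delta/(4\sqrt\tau)$. It follows that

$$\mathbb E\langle\xi,S(\mathcal Z-\mathcal X)\rangle\ge\frac{N\delta}{4\sqrt\tau}=\frac{2N\delta}{\sigma}.$$

Combining this with (11) and Lemma 2,

$$\mathbb E\ell(\check{\mathcal X})\le\mathbb E\ell(\mathcal Z)\le\sigma^2-4\delta+3\delta=\sigma^2-\delta.\qquad\square$$

### S.4. Proof of Theorem 3

**Part (ii).** This is a standard Gaussian-process calculation; compare Opper and Vivarelli (1999). Put

$$G=S\Phi\Phi^\top S^\top,\qquad P=G(G+\sigma^2I)^{-1},\qquad h=\mathbb E\operatorname{tr}P/N.$$

Given $(\mathcal H,S)$, the residual has covariance $\sigma^2(I-P)$, and the posterior covariance of $S\mathcal X$ is $\sigma^2P$. Hence $R_{\rm over}=R_{\rm obs}=\sigma^2h$.

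Let $v$ be the posterior variance at $e_1$ given the other $N-1$ observations. The Schur complement formula gives $P_{11}=v/(v+\sigma^2)$. An extra observation cannot increase the Bayes risk, so $R_{\rm all}\le\mathbb Ev$.

The prior variance $\beta$ at $e_1$, given $\mathcal H$, has law $\chi^2_{rT}/(rT)$, and $v\le\beta$. Thus $v\le17P_{11}+\beta\mathbf 1_{\beta>16}$. By (8), $R_{\rm all}\le17h+C\exp(-rT)$.

The matrix $\mathbb E[\Phi^\top S^\top S\Phi]$ is block diagonal, with $r$ copies of $NK_t/(rmT)$ for each $t$. The function $x/(x+\sigma^2)$ is concave and at most $\sigma^{-2}\min\{x,1\}$. Jensen's inequality for trace functions gives

$$h\le\frac1{\sigma^2T}\sum_tF_N(K_t).$$

Finally, $\exp(-rT)\le F_N(K_t)$ because $N\le\exp(rT)$.

**Part (i).** Given $\mathcal H$, the covariance of $\mathcal X_{ijt}$ and $\mathcal X_{i'j't'}$ is

$$\frac1{rT}\sum_uK_u(i,i')\,\langle H_{u-t}(j,:),H_{u-t'}(j',:)\rangle.$$

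Let $\Sigma^\circ$ be the average of this covariance over all cyclic time shifts. Averaging replaces every $K_u$ by $\bar K$. So $\Sigma^\circ$ is the covariance in the static model with row kernel $\bar K$.

Use the posterior mean of that static model. Its penalty is $(\sigma^2/N)\langle\mathcal Z,(\Sigma^\circ)^+\mathcal Z\rangle$ on the range of $\Sigma^\circ$, and infinity elsewhere. This penalty is separable for the DFT, because $\Sigma^\circ$ commutes with time shifts.

The estimator is linear in $y$. Given $\mathcal H$, its three error measures are therefore affine functions of the covariance of the target. These functions are invariant under time shifts, since the estimator is equivariant and the sampling is uniform. They consequently take the same values at the true covariance and at $\Sigma^\circ$. Part (ii), applied to the static model, completes the proof. $\square$

### S.5. Proof of Theorem 4

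**Step 1: an interpolant of small norm.** Average repeated observations of each entry. The resulting vector has norm at most $\|y\|$. We construct a feasible tensor $\mathcal Z$ that takes these values and satisfies

$$\sum_f\|\widehat Z_f\|_*\le\sqrt{2nT}\,\|y\|. \tag{12}$$

In case (a), fill the unobserved entries with zeros and apply Cauchy–Schwarz.

In case (b), put $h_0=r/(16\log D)$. Let $\mathsf E$ be the event that

$$\sum_{\nu:\,i_\nu=i}Q_\omega(t_\nu,t_\nu)\le h_0\quad\text{for all }i,\omega.$$

Each sum has mean at most $2N/(mT)\le h_0/6$. Its independent terms are at most $h_0/(3\log D)$. The scalar Chernoff bound gives failure probability at most $2^{-3\log D}\le D^{-2}$ for each pair $(i,\omega)$. Hence $\mathbb P(\mathsf E)\ge1-1/D$. In case (a), let $\mathsf E$ be the sure event.

Fix a design in $\mathsf E$. Draw independent sign vectors $g_{\omega l}\in\{\pm1\}^n$ for $l\le r$, and seek

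$$\mathcal Z_{ijt}=\sum_{\omega,l}w_{i\omega l}(t)\,g_{\omega l}(j),\qquad w_{i\omega l}\in\operatorname{range}Q_\omega.$$

Every transformed slice of this tensor has rank at most $r$.

For row $i$, the interpolation equations are indexed by its distinct observed positions $(j,t)$. Their Gram matrix is

$$\sum_{\omega,l}\big[g_{\omega l}(j)g_{\omega l}(j')Q_\omega(t,t')\big]_{(j,t),(j',t')}.$$

Its mean is $rI$, and each summand is positive semidefinite with trace at most $h_0$. By the matrix Chernoff bound, all these Gram matrices are at least $(r/2)I$, except with probability $D\exp(-2\log D)<1$.

Fix signs for which this holds. The minimum-norm solutions then satisfy $\sum\|w_{i\omega l}\|^2\le2\|y\|^2/r$. The transformed slices are sums of $rT$ rank-one terms in total, whose right factors have norm $\sqrt n$. Cauchy–Schwarz gives (12).

**Step 2: the weights are almost scalar.** Write $\bar L_f=(m/k)(I-P_f)$, where $P_f$ is a convex combination of rank-$k$ projectors. Let $\Pi_f$ be the spectral projector of $P_f$ onto eigenvalues at most $1/2$. Since $\operatorname{tr}P_f=k$, the rank of $I-\Pi_f$ is at most $2k$.

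With $a=\lambda_1+\lambda_Gm/k$, we have $(a/2)\Pi_f\preceq A_f\preceq aI$. Define $\Pi'_f$ and $a'$ similarly. The projectors do not depend on $\lambda_1,\lambda_G,\rho$.

The interpolant minimizes $\ell$, so $\Psi(\check{\mathcal X})\le\Psi(\mathcal Z)$. Write $O_f=\Pi_f\widehat{\check X}_f\Pi'_f$. On $\mathsf E$,

$$\sum_f\|O_f\|_*\le\frac{2\Psi(\check{\mathcal X})}{\sqrt{aa'}}\le2\sum_f\|\widehat Z_f\|_*\le2\sqrt{2nT}\,\|y\|. \tag{13}$$

**Step 3: moments of the target.** From (2), $\mathbb E\widehat X_f\widehat X_f^*=n\bar K$ and $\mathbb E\widehat X_f^*\widehat X_f=m\bar K'$. By the definition of $d$ and Cauchy–Schwarz,

$$m^{-1}\operatorname{tr}[(I-\Pi_f)\bar K]\le1/k+\sqrt{2k/d}.$$

Put $Y_f=\Pi_f\widehat X_f\Pi'_f$ and $\vartheta=2/k+\sqrt{2k/d}+\sqrt{2k/d'}$. Subtracting the energy removed on each side gives $\mathbb E\|Y_f\|^2\ge mn(1-\vartheta)$.

Let $\|\cdot\|_{(4)}$ denote the Schatten 4-norm. Write $\widehat X_f=r^{-1/2}\sum_lE_l$, where the $E_l$ are the independent centered contributions of the $r$ factor columns. Applying (7) successively to the two factors bounds the fourth absolute moment of each entry of $E_l$ by 9. Hence

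$$\mathbb E\|E_l\|_{(4)}^4\le\mathbb E\|E_l\|^4\le9m^2n^2.$$

Now expand $\mathbb E\operatorname{tr}(\widehat X_f\widehat X_f^*)^2$. Apart from terms with four equal indices, only the three pairings survive. Two of them equal $\|n\bar K\|^2$ and $\|m\bar K'\|^2$. The third has absolute value at most $\mathbb E\|E_1E_2^*\|^2=\|m\bar K'\|^2$. Each is at most $m^2n^2/k$. Since $r\le k$,

$$\mathbb E\|Y_f\|_{(4)}^4\le\mathbb E\|\widehat X_f\|_{(4)}^4\le12m^2n^2/r.$$

**Step 4: comparison.** Let $Y_f^h$ be $Y_f$ with its singular values capped at $h$. Then

$$\|Y_f-O_f\|^2\ge2\operatorname{Re}\langle Y_f^h,Y_f-O_f\rangle-\|Y_f^h\|^2\ge\|Y_f^h\|^2-2h\|O_f\|_*.$$

By (7), $\|Y_f^h\|^2\ge\|Y_f\|^2-\|Y_f\|_{(4)}^4/(4h^2)$.

Sum over $f$, restrict to $\mathsf E$, and take expectations. The event $\mathsf E$ is independent of $\mathcal X$, and $\mathbb E\|y\|\le\sqrt{2N}$. With $h=z\sqrt{mn/r}$, inequality (13) gives

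$$R_{\rm all}\ge1-\vartheta-\frac1D-\frac3{z^2}-8z\sqrt{\frac N{rmT}}.$$

Take $z=(rmT/N)^{1/6}$. The bound (13) holds simultaneously for all admissible tuning parameters, which proves the last assertion. $\square$

### S.6. Proof of Theorem 1

Write $W_t=U_ta_t$ and $H_t=V_ta'_t$, and stack the coefficients into standard Gaussian $kT\times r$ matrices $a,a'$. Then $\mathcal X=\mathscr L(aa'^\top)$. This tensor lies in $\mathscr C$ if $\|a\|^2+\|a'\|^2\le4rkT$. The chi-square Chernoff bound shows that this condition fails with probability at most $\exp(-(1-\log2)rkT)$.

Let $\mathcal X'=\mathcal X$ when the condition holds, and $\mathcal X'=0$ otherwise. Since $\mathbb E\mathcal X_e^4\le9$, Cauchy–Schwarz gives

$$D^{-1}\mathbb E\|\mathcal X'-\mathcal X\|^2\le3\exp(-rkT/7).$$

We can write $(\mathscr L\Theta)_e=(rT)^{-1/2}\langle E_e,\Theta\rangle$, where the zero-one matrix $E_e$ has $T$ ones in distinct rows and columns. Put

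$$\Xi=\frac1N\sum_\nu\big(y_\nu E_{e_\nu}-\mathbb E[y_\nu E_{e_\nu}\mid\mathcal X]\big).$$

Compare the projection with $\mathcal X'\in\mathscr C$ and use nuclear-norm duality:

$$\|\widetilde{\mathcal X}-\mathcal X\|^2\le\|\mathcal X'-\mathcal X\|^2+2\langle p^{-1}S^\top y-\mathcal X,\widetilde{\mathcal X}-\mathcal X'\rangle\le\|\mathcal X'-\mathcal X\|^2+8Dk\sqrt{rT}\,\|\Xi\|_{\rm op}.$$

Let $q=\lceil\log(2kT)\rceil$. Symmetrization given $\mathcal X$, followed by the matrix Rademacher bound, gives $\mathbb E\|\Xi\|_{\rm op}\le C\sqrt{q\,\mathbb Ev}/N$.

The matrices $E_eE_e^\top$ and $E_e^\top E_e$ are diagonal. So $v$ is the maximum of $2kT$ sums $\sum_\nu y_\nu^2\mathbf 1_{e_\nu\in I}$, where each set $I$ contains a fraction $1/k$ of the entries.

Each $\mathcal X_e^2$ has the law of a product of independent $\chi^2_1$ and $\chi^2_{rT}/(rT)$ variables. Given the design, the $L^q$ norm of $y_\nu^2$ is therefore at most $Cq^2$. The number of samples in $I$ is binomial and has $L^q$ norm at most $C(N/k+q)\le CN/k$.

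By Minkowski's inequality given the design, each sum has $L^q$ norm at most $Cq^2N/k$. Since $(2kT)^{1/q}\le3$, we obtain $\mathbb Ev\le Cq^2N/k$. Hence $\mathbb E\|\Xi\|_{\rm op}\le Cq^{3/2}/\sqrt{kN}$, and the theorem follows. $\square$
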